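# The Sample Complexity of Node-Based Learning of Multiple Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ Gaussian graphical models on $p$ variables that differ only in the connections of $s$ *perturbed nodes*, and ask how many observations are needed to find those nodes. The precision matrices have eigenvalues bounded above and below, but the networks and the perturbed rows may be completely dense. If each perturbed row changes by $\delta$ in a trimmed $\ell_2$ norm, then of order

$$s+\delta^{-2}\sqrt{p\log p/K}$$

observations per condition suffice for exact recovery. A polynomial-time algorithm attains this rate when the changes are not concentrated on a few edges. We prove a matching lower bound whenever the second term dominates or $\delta$ is polynomially small in $s$. In contrast, with two conditions, deciding whether one specified edge has changed by $\delta$ takes at least of order $p^{1-50/\log(1/\delta)}$ observations, even if the perturbed node is known. Perturbed nodes can therefore be identified from polynomially fewer observations than a single edge of the same strength.

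## 1. Introduction

A *Gaussian graphical model* (GGM) represents a $N_p(0,\Sigma)$ distribution by a network. Its nodes are the $p$ variables, and its edges are the nonzero off-diagonal entries of the precision matrix $\Theta=\Sigma^{-1}$. The same variables are often measured under several conditions, and the differences between the resulting networks are then of interest.

As an example, consider gene expression in several subtypes of a tumor. A mutation in one gene can alter its relationship with thousands of others. The investigator wants to name the gene, and has far fewer tissue samples than genes. Two approaches suggest themselves.

1. We can estimate the changed edges and look for nodes that touch many of them. But guarantees for this approach need the networks, or their difference, to be sparse.
2. We can test whether each variable's covariances with the others have changed. But this can flag unperturbed nodes, and it can miss perturbed nodes even with infinite data.

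Mohan et al. (2014) formulated this problem by assuming that the precision matrices differ on the union of a few rows and the corresponding columns. They proposed a convex estimator, and argued from simulations that *node-based* learning is more powerful than *edge-based* learning. Their theorems concern computation. To our knowledge, it has remained unknown how many observations are needed to find the perturbed nodes, and whether $n\ll p$ observations can suffice when the networks are dense.

In this paper we obtain three results.

1. The perturbed nodes can be recovered exactly from $O(s+\delta^{-2}\sqrt{p\log p/K})$ observations per condition, with no sparsity or incoherence assumption on the networks. Under a spread condition on the changes, this takes polynomial time.
2. The second term is always necessary, and the first is necessary when $\delta$ is polynomially small in $s$. When the second term dominates, finding $s$ nodes in an unknown dense network costs only a constant factor more than finding one node in a known empty network.
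3. Edges are polynomially harder than nodes. For instance, let $K=2$, $\delta=p^{-0.01}$ and $s\le\sqrt p$. All perturbed nodes can be found from $O(p^{0.52}\sqrt{\log p})$ observations, whereas testing one edge for a change of size $\delta$ takes $\Omega(p)$.

Section 2 reviews earlier work. In Section 3 we state the model and introduce a *conditional score*, which can be estimated accurately even though the edges cannot. Section 4 gives the algorithms, and Section 5 gives necessary and sufficient sample sizes. We close with a discussion in Section 6. All proofs are deferred to the appendices.

## 2. Background on Differential Network Estimation

Two lines of work bear on our problem.

### 2.1 Learning Changed Edges and Changed Nodes

The joint graphical lasso (Danaher et al., 2014) penalizes the networks and their differences edge by edge. Zhao et al. (2014) and Liu et al. (2017) estimate $\Theta^1-\Theta^2$ directly. They allow dense networks, but need the difference to have few nonzero entries, and a single perturbed node can violate this. We use the identity $\Sigma^1(\Theta^1-\Theta^2)\Sigma^2=\Sigma^2-\Sigma^1$, on which Zhao et al. (2014) base their estimator.

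The *perturbed-node joint graphical lasso* (PNJGL) of Mohan et al. (2014) applies an $\ell_1$ penalty to each network and a *row-column overlap norm* to the differences. Sánchez Gómez et al. (2025) detect hubs of a single GGM without estimating its edges. They assume diverging eigenvalues, and their guarantee for the sample covariance matrix needs $n\gtrsim p$.

The closest result is due to Yan and Levin (2025). They observe a symmetric matrix supported on a few rows and columns *directly*, with independent additive noise of size $\sigma$. They show that the threshold for finding the rows is a row norm of order $\sigma(p\log p)^{1/4}$, and attain it by semidefinite programming. Substituting $\sigma=n^{-1/2}$ gives our rate for $K=2$ and small $s$. In a GGM, however, no such noisy copy of $\Theta^1-\Theta^2$ is available, as Theorem 11 shows.

### 2.2 Estimating Functionals from Few Observations

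The squared norm of a covariance vector can be estimated from about $\sqrt p$ observations (Dicker, 2014; see Ingster et al., 2010, for the testing problem). Functionals that involve the inverse of an unknown dense covariance matrix are much harder. Verzelen and Gassiat (2018) and Kong and Valiant (2018) show this for the explained variance in regression, the latter with a sample size exponent of the form $1-C/\log(1/\delta)$. Lu (2026) finds the minimax rate for a single regression coefficient when $p$ is proportional to $n$.

Two of our lower bounds adapt the moment-matching idea of these papers. We prove the version that we need, because its constants must not depend on $\delta$. Our main contribution is that perturbed nodes, although defined through inverse covariance matrices, can be recovered at the $\sqrt p$ rate.

## 3. Node Perturbation and Conditional Scores

We first state the model and explain why simple methods fail. We then define the conditional score and show how to estimate it.

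### 3.1 The Model

For $k=1,\dots,K$, we observe $n$ independent draws from $N_p(0,\Sigma^k)$, independently across conditions. The eigenvalues of each $\Theta^k=(\Sigma^k)^{-1}$ lie in $[1/M,M]$, where $M\ge4$ is fixed. We put $L=10M^8$ and assume throughout that

$$p\ge p_0(M),\qquad 2\le K\le\sqrt p,\qquad 1\le s\le p/(32L),\qquad 0<\delta\le1/4 .$$

The letters $c$ and $C$ denote positive constants that depend only on $M$. Unnumbered constants may change from line to line. For matrices, $\|\cdot\|$ is the operator norm. We write $\operatorname{avg}$ for the average over pairs $k<k'$.

Define the squared change in an entry, and the trimmed change in a column, by

$$w_{ij}=\operatorname{avg}\,(\Theta^k_{ij}-\Theta^{k'}_{ij})^2,\qquad \mu_d(j)=\min_{T\not\ni j,\ |T|\le d}\ \sum_{i\notin T}w_{ij}.$$

**Definition 1.** The class $\mathcal G(s,\delta)$ consists of the models for which some set $S$ with $|S|\le s$ satisfies

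$$w_{ij}=0\ \text{ for all } i,j\notin S,\qquad \mu_s(j)\ge\delta^2\ \text{ for all } j\in S.$$

For $0\le\gamma\le1/2$, the subclass $\mathcal G_\gamma(s,\delta)$ also satisfies the *spread condition*

$$\mu_{Ls}(j)\ge\max\Big\{\delta^2,\ \gamma\sum_{i\notin S}w_{ij}\Big\}\quad\text{for all } j\in S. \tag{1}$$

We call $S$ the set of perturbed nodes. Some trimming is needed, since a single changed edge could be attributed to either endpoint. An unperturbed node has at most $s$ changed edges, so $S=\{j:\mu_s(j)>0\}$ is identifiable. Yan and Levin (2025) use a similar condition. Condition (1) holds, for example, if the weights $(w_{ij})_{i\notin S}$ sum to at least $2\delta^2$ and are spread evenly over at least $2Ls$ nodes.

### 3.2 Why Are Perturbed Nodes Hard to Find?

Let $\Sigma^1$ be the identity except that $\Sigma^1_{12}=\Sigma^1_{21}=1/2$. Let $v$ be the constant unit vector on $\{3,\dots,p\}$, let $b=e_1-2e_2$, and set $\Theta^2=\Theta^1+\rho(vb^T+bv^T)$ for a small $\rho>0$. Nodes 1 and 2 are both perturbed. Yet $(\Theta^2-\Theta^1)\Sigma^1e_1=0$, so $\Sigma^2e_1=\Sigma^1e_1$. Every covariance of node 1 is unchanged: node 2 *masks* it.

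The likelihood presents a different difficulty. If $Kn<p$, take $v$ orthogonal to all observations and let $\Theta^k=I+tvv^T$ for every $k$. The likelihood diverges as $t\to\infty$ while the differences remain zero. So PNJGL has no solution unless the networks themselves are penalized.

### 3.3 The Conditional Score

We remove masking by conditioning. For $T\subset\{1,\dots,p\}$, let

$$\Sigma^k_{|T}=\Sigma^k-\Sigma^k_{\cdot T}(\Sigma^k_{TT})^{-1}\Sigma^k_{T\cdot}$$

be the covariance matrix given the variables in $T$. It equals $(\Theta^k_{T^cT^c})^{-1}$, padded with zeros.

**Definition 2.** The *conditional score* of node $j$ given $T$, and the change *left uncovered* by $T$, are

$$q_T(j)=\operatorname{avg}\big\|(\Sigma^k_{|T\setminus j}-\Sigma^{k'}_{|T\setminus j})e_j\big\|^2,\qquad F(T)=\sum_{i,j\notin T}w_{ij}.$$

**Lemma 3.** *Every model in $\mathcal G(s,\delta)$ and every $T$ satisfy*

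$$\sum_{j\notin T}q_T(j)\le M^4F(T),\qquad \sum_{j\in S\setminus T}q_T(j)\ge\frac{F(T)}{2M^4}. \tag{2}$$

*Furthermore, for $j\in T$ let $u_T(j)=w_{jj}+\sum_{i\notin T}w_{ij}$. There are $z_j\ge0$ such that*

$$c\,u_T(j)-z_j\le q_T(j)\le C\,u_T(j)+z_j,\qquad \sum_{j\in T}z_j\le CF(T). \tag{3}$$

A particular perturbed node may have score zero. But by (2), the perturbed nodes outside $T$ always hold a constant fraction of the total score outside $T$. By (3), once little is left uncovered, the scores of nodes in $T$ reflect their own changes.

### 3.4 Estimating the Scores

Split each sample into two halves of size $m=\lfloor n/2\rfloor$. For half $h\in\{1,2\}$ of condition $k$, with $m\times p$ data matrix $X$, put

$$\hat\Sigma^{k,h}_{|T}=X^T(I-P_T)X/(m-|T|),$$

where $P_T$ projects onto the span of the columns of $X$ indexed by $T$. An unbiased estimate of the score is

$$\hat q_T(j)=\operatorname{avg}\Big\langle(\hat\Sigma^{k,1}_{|T\setminus j}-\hat\Sigma^{k',1}_{|T\setminus j})e_j,\ (\hat\Sigma^{k,2}_{|T\setminus j}-\hat\Sigma^{k',2}_{|T\setminus j})e_j\Big\rangle .$$

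For fixed $T$, the noise level of the $p$ scores is

$$\epsilon_0=n^{-1}\sqrt{p\log p/K}.$$

Our algorithms choose $T$ from the data, and a direct union bound over $T$ would inflate this level by $\sqrt s$. The next result avoids that loss. It shows that the excess error, summed over all nodes, is controlled by the distance from $T$ to a fixed reference set.

**Proposition 4.** *Let $n\ge p^{1/4}$ and $\epsilon\ge C_1\epsilon_0$, and fix $T_0$ with $|T_0|\le n/4000$. With probability at least $1-p^{-2}$, for every $T$ with $|T|\le n/4000$ there are $\eta_T(j)\ge0$ such that*

$$|\hat q_T(j)-q_T(j)|\le\tfrac14q_T(j)+\epsilon+\eta_T(j)\ \text{ for all } j,\qquad \sum_{j=1}^p\eta_T(j)\le\epsilon\,|T\triangle T_0|. \tag{4}$$

*This remains true if the data come from precision matrices $\tilde\Theta^k$ with eigenvalues in $[1/M,M]$ and $\|\tilde\Theta^k-\Theta^k\|\le c_0\sqrt\epsilon$.*

## 4. Algorithms

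### 4.1 Exhaustive Search

Conditioning on $S$ makes every remaining score zero. This suggests the estimator

$$\hat S\in\operatorname*{argmin}_{|T|\le s}\big\{|T|:\ \hat q_T(j)\le\epsilon\ \text{ for all } j\notin T\big\}. \tag{5}$$

It needs no spread condition, but it may examine about $p^s$ sets.

### 4.2 The Charge-and-Prune Algorithm

The node with the largest score need not be perturbed. We therefore charge *every* node at a rate given by its score, and condition on a node once its charge reaches one. By (2), a constant fraction of all charge goes to perturbed nodes, so only $O(s)$ nodes are selected. This accounting comes from approximation algorithms for vertex cover (Bar-Yehuda and Even, 1981; Pitt, 1985). Here the graph to be covered is never observed.

We alternate charging with pruning, as greedy methods for a single sparse GGM do with forward and backward steps (Johnson et al., 2012; Kelner et al., 2020). Each round halves a bound on $|T\triangle S|$. By (4), it also halves the bound on the excess error, so the same data can be used again.

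**Algorithm 1 (charge and prune).** *Input:* $s$, $\gamma$ and $\epsilon$. Set $T=\emptyset$. For $r=s,s/2,s/4,\dots$, while $r\ge1$, perform two steps.

1. *Charge.* Set $x_j=0$ for $j\notin T$. Write $a_j=(\hat q_T(j)-\epsilon)_+$, recomputed whenever $T$ changes. While $\sum_{j\notin T}a_j>6L^2\epsilon r$:
   - add $\lambda a_j$ to $x_j$ for all $j\notin T$, using the largest $\lambda$ that keeps every $x_j\le1$;
   - move one node with $x_j=1$ into $T$.
2. *Prune.* Replace $T$ by $\{j\in T:\hat q_T(j)>C_2\epsilon/\gamma\}$.

*Output:* $T$. Abort if the total number of moves would exceed $Ls$.

The algorithm evaluates the vector of scores $O(s)$ times. Each score is a combination of bilinear forms in two residual vectors, with $m\times m$ matrices that do not depend on $T$ or $j$. The total cost is $O(sK^2n^2p)$ arithmetic operations.

## 5. Necessary and Sufficient Sample Sizes

In this section we write

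$$n_0=\delta^{-2}\sqrt{p\log p/K},\qquad \phi(d)=d^{\,1-50/\log(1/\delta)}.$$

### 5.1 Conditions for Recovering the Perturbed Nodes

We begin with a necessary condition. It applies to the smallest of our classes, and to estimators of any computational cost.

**Theorem 5.** *If $n\le c\,(\phi(s)+n_0)$, then every estimator of $S$ errs with probability at least $1/3$ on some model in $\mathcal G_{1/2}(s,\delta)$.*

We next give a sufficient condition for the largest class.

**Theorem 6.** *Let $n\ge C(s+n_0)$ and $C_1\epsilon_0\le\epsilon\le c_1\delta^2$. For every model in $\mathcal G(s,\delta)$, the estimator (5) equals $S$ with probability at least $1-1/p$.*

Under the spread condition, the same rate is attained in polynomial time.

**Theorem 7.** *(a) Let $\gamma>0$, $n\ge C(s+n_0/\gamma)$ and $C_1\epsilon_0\le\epsilon\le c_1\gamma\delta^2$. For every model in $\mathcal G_\gamma(s,\delta)$, Algorithm 1 returns $S$ with probability at least $1-1/p$.*

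*(b) If $n\ge C(s+n_0)\log(2s)$, then a sample-splitting version of Algorithm 1 does the same on $\mathcal G_0(s,\delta)$.*

**Remark 8.** The intervals for $\epsilon$ are nonempty at the stated sample sizes. Their left endpoint does not involve $\delta$, so Theorems 6 and 7(a) do not require knowledge of the signal strength.

Combining these theorems determines the sample complexity.

**Corollary 9.** *Suppose that $s\le n_0$, or that $\delta\le s^{-a}$ for a fixed $a>0$. On both $\mathcal G(s,\delta)$ and $\mathcal G_{1/2}(s,\delta)$, the smallest $n$ that permits a worst-case error probability below $1/3$ satisfies*

$$n\asymp s+\frac1{\delta^2}\sqrt{\frac{p\log p}{K}},$$

*with constants depending only on $M$ and $a$. On $\mathcal G_{1/2}(s,\delta)$, this rate is attained in polynomial time.*

**Remark 10.** Outside these two regimes there is a gap between Theorems 5 and 6. It is at most a factor $Cs^{50/\log(1/\delta)}$, whose exponent tends to zero with $\delta$.

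### 5.2 A Necessary Condition for Testing One Edge

A change of norm $\delta$ that is spread over $p$ edges makes each edge weak, and such edges are naturally hard to find. We now show that an edge is hard to test even when it changes by the full amount $\delta$.

**Theorem 11.** *Let $K=2$ and $n\le c\,\phi(p)$. Consider the models in $\mathcal G_{1/2}(1,\delta)$ with $S=\{1\}$ and $\Theta^2_{12}=0$. Every test of $\Theta^1_{12}=0$ against $\Theta^1_{12}=\delta$ errs with probability at least $1/3$ on one of these models.*

For $\delta=p^{-a}$ with $0<a<1/4$, one edge thus needs $\Omega(p)$ observations. Up to $\sqrt p$ nodes need only $O(p^{1/2+2a}\sqrt{\log p})$.

### 5.3 Approximate Node Perturbation

The unperturbed parts of the networks need not agree exactly.

**Corollary 12.** *Theorems 6 and 7(a) continue to hold if the data come from any $\tilde\Theta^k$ with eigenvalues in $[1/M,M]$ and $\|\tilde\Theta^k-\Theta^k\|\le c_0\sqrt\epsilon$.*

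With $\epsilon$ of order $\delta^2$, every edge may change, provided that the background change has operator norm at most $c\delta$.

## 6. Discussion

We have determined the sample complexity of finding perturbed nodes, apart from the gap in Remark 10. The results confirm the advantage of node-based over edge-based learning that Mohan et al. (2014) proposed, and show that it can be a power of $p$. The reason is that node recovery needs the uncovered change $F(T)$ only up to a constant factor, and conditional covariances provide this without inverting a large matrix.

Several questions remain.

- We have not optimized the constants, which are large. The correct dependence on $M$ is open, as is a practical calibration of $\epsilon$.
- Theorem 7 trims $Ls$ entries, whereas Theorem 6 trims only $s$. We do not know whether the optimal rate is attainable in polynomial time on all of $\mathcal G(s,\delta)$.
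- We make no claim about PNJGL with a positive $\ell_1$ penalty. It would be useful to know whether a convex program based on the row-column overlap norm can attain our rate.

## Appendix A. Proof of Lemma 3

It suffices to treat one pair of conditions, say 1 and 2, and then average. Put $\Delta=\Theta^1-\Theta^2$ and $U=T^c$. Let $A=(\Theta^1_{UU})^{-1}$, $B=(\Theta^2_{UU})^{-1}$ and $D=B-A=A\Delta_{UU}B$. Then $\|D\|_F\le M^2\|\Delta_{UU}\|_F$, which is the first part of (2).

The matrix $\Delta_{UU}$ is supported on the rows and columns in $S\setminus T$, and $D$ is symmetric. By the Cauchy–Schwarz inequality,

$$M^{-2}\|\Delta_{UU}\|_F^2\le\|A^{1/2}\Delta_{UU}B^{1/2}\|_F^2=\langle D,\Delta_{UU}\rangle\le\Big(2\sum_{j\in S\setminus T}\|De_j\|^2\Big)^{1/2}\|\Delta_{UU}\|_F .$$

This is the second part of (2).

Now let $j\in T$ and $V=\{j\}\cup U$. We have $(\Theta^2_{VV})^{-1}e_j=\sigma(1,b_j)$, where $\sigma\in[1/M,M]$ and $b_j=-B\,\Theta^2_{Uj}$. The same identity for a difference of inverses shows that the score of $j$ is within a factor $M^4$ of the squared norm of

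$$\Delta_{VV}(1,b_j)=(\Delta_{jj}+b_j^T\Delta_{Uj},\ \Delta_{Uj})+(0,\ \Delta_{UU}b_j).$$

The first vector is the image of $\Delta_{Vj}$ under a linear map that, like its inverse, has norm at most $1+M^2$. The second satisfies

$$\sum_{j\in T}\|\Delta_{UU}b_j\|^2=\|\Delta_{UU}B\,\Theta^2_{UT}\|_F^2\le M^4\|\Delta_{UU}\|_F^2 .$$

Now (3) follows from $\frac12\|x\|^2-\|y\|^2\le\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

## Appendix B. Proof of Proposition 4

We use three standard facts (Davidson and Szarek, 2001; Vershynin, 2018). Let $g$ be a standard Gaussian vector and $Z$ a standard Gaussian $a\times b$ matrix. Each of the following holds with probability at least $1-2e^{-t}$.

- **(F1)** If $f$ is $\kappa$-Lipschitz, then $f(g)\le\operatorname{median}f(g)+\kappa\sqrt{2t}$.
- **(F2)** For a fixed matrix $A$, $|g^TAg-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|t)$.
- **(F3)** For all unit vectors $v$, $\big|\|Zv\|-\sqrt a\big|\le\sqrt b+\sqrt{2t}$. Hence $\|Z^TZ-aI\|\le C(\sqrt{a(b+t)}+b+t)$.

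### B.1 Reduction to Fixed Sets

Put $\theta=p^{1/100}$. For a half-sample $X$ and a nonempty $T$, let $W=X_T^TX_T/(m-|T|+1)$. Let $\mathcal E$ be the event that every such $W$ with $|T|\le n/4000$ has its spectrum in $[1/\theta,\theta]$.

Fix $X$ and $T$. By (F3), $\|W\|>\theta$ has probability at most $2e^{-c\theta n}$. If $\|W\|\le\theta$ and $\lambda_{\min}(W)<1/\theta$, then some $v$ in a fixed $(1/\theta)$-net of the sphere has $\|X_Tv\|^2\le4m/\theta$. Since $\mathbb P(\chi^2_m\le xm)\le(ex)^{m/2}$, this has probability at most $(3\theta)^{|T|}(4eM/\theta)^{m/2}$. For large $p$, the two bounds sum to at most $\theta^{-n/5}=p^{-n/500}$. There are at most $2K(p+1)^{n/4000}$ choices of $X$ and $T$, so $\mathbb P(\mathcal E^c)\le p^{-3}$.

Next fix $T$ and a nonempty $J$ with $|J|\le n$, where $J\subset T$ or $J\subset T^c$. Put

$$r=|J|+|T\triangle T_0|\le2n,\qquad t=6\min(r\log p,\ p),\qquad Q=\sum_{j\in J}q_T(j),\qquad\hat Q=\sum_{j\in J}\hat q_T(j).$$

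In Sections B.2 and B.3 we show that on $\mathcal E$, outside an event of probability $CKe^{-t}$,

$$|\hat Q-Q|\le Q/8+Cr\epsilon_0. \tag{6}$$

At most $\min\{(2p)^r,4^p\}$ pairs $(T,J)$ have a given $r$. Thus (6) holds for all pairs with probability at least $1-p^{-2}$.

Split an arbitrary $J$ according to membership in $T$ and the sign of $\hat q_T(j)-q_T(j)$, and then into blocks of size at most $n$. This yields at most $4+|J|/n$ blocks. Since $|T\triangle T_0|\le n$, summing (6) gives, for $C_1$ large enough,

$$\sum_{j\in J}|\hat q_T(j)-q_T(j)|\le\frac18\sum_{j\in J}q_T(j)+\frac\epsilon2\big(|J|+|T\triangle T_0|\big).$$

Define $\eta_T(j)=(|\hat q_T(j)-q_T(j)|-q_T(j)/8-\epsilon/2)_+$ and take $J$ to be its support. This proves (4), with $1/8$ and $\epsilon/2$ in place of $1/4$ and $\epsilon$.

For the last assertion, apply this stronger bound to the scores $\tilde q$ of $\tilde\Theta$. The proof uses only the eigenvalue bounds. We have $\|\tilde\Sigma^k_{|T}-\Sigma^k_{|T}\|\le M^2c_0\sqrt\epsilon$, so $|\tilde q^{1/2}-q^{1/2}|\le2M^2c_0\sqrt\epsilon$. For small $c_0$ this gives $|\tilde q-q|\le q/9+\epsilon/3$, and (4) follows.

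It remains to prove (6). For $K$-tuples of $p\times|J|$ matrices, define

$$[A,B]=\operatorname{avg}\langle A^k-A^{k'},B^k-B^{k'}\rangle=\frac2{K-1}\sum_k\langle A^k-\bar A,B^k\rangle ,$$

where $\bar A$ is the mean of the $A^k$. This form is positive semidefinite, and $[A,A]\le4\max_k\|A^k\|_F^2$. Let $G^k$ have columns $\Sigma^k_{|T\setminus j}e_j$ for $j\in J$, and let $\hat G_h$ be the estimate of $G$ from half $h$. Then $Q=[G,G]$ and $\hat Q=[\hat G_1,\hat G_2]$.

### B.2 Nodes Outside $T$

Let $J\subset T^c$, $\nu=m-|T|$ and $N_h=\hat G_h-G$. Each $\hat\Sigma^{k,h}_{|T}$ is distributed as $Y^TY/\nu$, where $Y$ has $\nu$ independent $N(0,\Sigma^k_{|T})$ rows. By (F2), for fixed $A$, with probability at least $1-2e^{-t}$,

$$|[A,N_h]|\le C\sqrt{\frac{[A,A]\,t}{Kn}}+C\max_k\|A^k\|\frac t{Kn}. \tag{7}$$

Since $t/(Kn)\le Cr\epsilon_0$, taking $A=G$ gives $|[G,N_h]|\le Q/16+Cr\epsilon_0$.

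Outside an event of probability $CKe^{-t}$, we also have for all $k$

$$\|N_1^k\|_F\le C\sqrt{rp/n},\qquad\|N_1^k\|\le C\sqrt{p\log p/n}.$$

If $n\ge p$, both bounds follow from (F3), because $t\le6p$. If $n<p$, then (F1) and (F3) give $\|Y\|\le C\sqrt p$, $\|Y_J\|_F\le C\sqrt{nr}$ and $\|Y_J\|\le C\sqrt{n\log p}$. The bounds then follow from $N_1^k=Y^TY_J/\nu-G^k$.

Finally, apply (7) conditionally on the first halves, with $A=N_1$. This gives

$$|[N_1,N_2]|\le Cr\epsilon_0\big(1+n^{-1/2}\log p\big)\le Cr\epsilon_0 .$$

Adding the three terms of $\hat Q-Q$ proves (6).

### B.3 Nodes Inside $T$

Let $J\subset T$ and $\nu=m-|T|+1$. For large $p$ we have $\theta^{14}\log p\le p^{1/4}\le\min(n,\sqrt{p/K})$, so

$$\theta^{14}t/n\le6r\min(1,\epsilon_0). \tag{8}$$

Consider one half-sample and drop its indices. Write $X=X_TH^T+Z$, where $H=\Sigma_{\cdot T}\Sigma_{TT}^{-1}$ and $Z$ is independent of $X_T$ with $N(0,\Sigma_{|T})$ rows. The residual of $X_j$ on $X_{T\setminus j}$ is $\xi_j=\hat\sigma_jX_TW^{-1}e_j$, where $\hat\sigma_j=1/(W^{-1})_{jj}$. With $\sigma_j=1/(\Sigma_{TT}^{-1})_{jj}$, we have $\nu\hat\sigma_j/\sigma_j\sim\chi^2_\nu$ and

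$$\Sigma_{|T\setminus j}e_j=\sigma_jHe_j,\qquad\hat\Sigma_{|T\setminus j}e_j=\hat\sigma_jHe_j+Z^T\xi_j/\nu . \tag{9}$$

The matrix $\Psi=(\xi_i^T\xi_j/\nu)_{i,j\in T}$ equals $\operatorname{diag}(\hat\sigma)W^{-1}\operatorname{diag}(\hat\sigma)$.

Call $X_T$ *regular* if $W$ has its spectrum in $[1/\theta,\theta]$. In that case $\|\Psi\|\le\theta^3$. For two regular matrices,

$$\|W-W'\|_F\le2\sqrt{\theta/\nu}\,\|X_T-X_T'\|_F,$$

$$\|\hat\sigma-\hat\sigma'\|\le\theta^4\|W-W'\|_F,\qquad\|\Psi-\Psi'\|_F\le3\theta^6\|W-W'\|_F .$$

So $\|\Psi_{JJ}\|_F$ and $\|(\hat\sigma-\sigma)_J\|$ are $C\theta^7/\sqrt n$-Lipschitz functions of a regular $X_T$. Extend them to all $X_T$ with the same Lipschitz constant.

With probability at least $0.9$, the spectrum of $W$ lies in $[1/(4M),4M]$. Also $\mathbb E\|(\hat\sigma-\sigma)_J\|^2\le Cr/n$. The two extensions therefore have medians at most $C\sqrt r$ and $C\sqrt{r/n}$. By (F1) and (8), on $\mathcal E$ and outside an event of probability $CKe^{-t}$, every half-sample satisfies

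$$\|\Psi_{JJ}\|_F^2\le Cr,\qquad\|(\hat\sigma-\sigma)_J\|^2\le Cr\epsilon_0 .$$

Condition on regular matrices $X_T$ with these properties. By (9), $\hat G_h=G+B_h+N_h$, where $B_h$ is fixed and $[B_h,B_h]\le Cr\epsilon_0$. The $N_h^k$ are independent centered Gaussian matrices with covariances $\Psi_{JJ}\otimes\Sigma_{|T}/\nu$. The block-diagonal covariance $\Gamma_h$ of $N_h$ thus satisfies

$$\|\Gamma_h\|\le C\theta^3/n,\qquad\|\Gamma_h\|_F\le C\sqrt{Krp}/n .$$

By the Cauchy–Schwarz inequality, the Gaussian tail bound and (8), each of

$$[G+B_1,G+B_2]-Q,\qquad[G+B_1,N_2],\qquad[N_1,G+B_2]$$

has absolute value at most $C\sqrt{(Q+r\epsilon_0)r\epsilon_0}$, with probability at least $1-4e^{-t}$.

Finally, $[N_1,N_2]=\frac2{K-1}g_1^T\Gamma_1^{1/2}\Pi\,\Gamma_2^{1/2}g_2$. Here $g_1,g_2$ are independent standard Gaussian vectors, and the projection $\Pi$ centers over $k$. Since $\|\Gamma_1^{1/2}\Pi\,\Gamma_2^{1/2}\|_F^2\le\|\Gamma_1\|_F\|\Gamma_2\|_F$, (F2) and (8) give

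$$|[N_1,N_2]|\le C\sqrt{rpt/K}/n+C\theta^3t/n\le Cr\epsilon_0 .$$

Adding the four terms proves (6). ∎

## Appendix C. Proofs of Theorems 6 and 7 and Corollary 12

The sample size conditions imply $n\ge p^{1/4}$ and $Ls\le n/4000$. For Theorems 6 and 7(a), we work on the event (4) with $T_0=S$. Nothing else about the data is used, so Corollary 12 follows from the last assertion of Proposition 4.

### C.1 Proof of Theorem 6

For $j\notin S$ we have $q_S(j)=\eta_S(j)=0$, so $S$ is feasible in (5). Let $T$ be a minimizer and $R=S\setminus T$. Then $|T|\le|S|$, and hence $|T\triangle S|\le2|R|$. Also $F(T)\ge\sum_{j\in R}\mu_s(j)\ge\delta^2|R|$. By (2) and (4),

$$\epsilon|R|\ge\sum_{j\in R}\hat q_T(j)\ge\frac{3\delta^2}{8M^4}|R|-3\epsilon|R| .$$

For small $c_1$ this forces $R=\emptyset$, and so $T=S$. ∎

### C.2 The Charging Step

**Lemma 13.** *Suppose that (4) holds and that a round begins with $|S\setminus T|\le r$ and $|T\triangle T_0|\le r$. Then the charging step makes at most $2Lr/5$ moves, and $F(T)\le C\epsilon r$ when its loop ends.*

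*Proof.* Suppose that at most $2Lr/5$ moves have been made in this round. Then $|T\triangle T_0|\le Lr$, so $\sum_j\eta_T(j)\le L\epsilon r$. By (4),

$$\tfrac34q_T(j)-2\epsilon-\eta_T(j)\le a_j\le\tfrac54q_T(j)+\eta_T(j).$$

Put $a=\sum_{j\notin T}a_j$. By (2),

$$a\le\tfrac54M^4F(T)+L\epsilon r,\qquad\sum_{j\in S\setminus T}a_j\ge\frac{3F(T)}{8M^4}-2L\epsilon r. \tag{10}$$

Eliminating $F(T)$ gives $\sum_{j\in S\setminus T}a_j\ge3a/L-3L\epsilon r$. If the loop continues, then $a>6L^2\epsilon r$, and this sum is at least $5a/(2L)$.

Thus at least a fraction $5/(2L)$ of every increment of charge goes to $S$. The nodes of $S$ can receive at most $r$ units in this round, so the total charge is at most $2Lr/5$. Each moved node has received one unit. By induction, the number of moves never exceeds $2Lr/5$. When the loop ends, $a\le6L^2\epsilon r$, and the second part of (10) gives $F(T)\le C\epsilon r$. ∎

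Over all rounds the lemma allows at most $4Ls/5$ moves. So while its hypotheses hold, the algorithm does not abort and $|T|\le Ls$.

### C.3 Proof of Theorem 7(a)

We show that a round that begins with $|T\triangle S|\le r$ ends with $|T\triangle S|\le r/2$. The first round satisfies the hypothesis, and the last has $r<2$, so this proves the result.

Let $T$ be the set after charging, and $R=S\setminus T$. By Lemma 13, (3) and (4), each of $F(T)$, $\sum_jz_j$ and $\sum_j\eta_T(j)$ is at most $C\epsilon r$. There are three kinds of error.

*Perturbed nodes that were not selected.* Since $F(T)\ge\sum_{j\in R}\mu_{Ls}(j)$, condition (1) gives

$$|R|\le C\epsilon r/\delta^2,\qquad\sum_{j\in R}\sum_{i\notin S}w_{ij}\le C\epsilon r/\gamma . \tag{11}$$

*Unperturbed nodes that survive pruning.* For $i\in T\setminus S$ we have $u_T(i)=\sum_{j\in R}w_{ij}$. By (3), (4), (11) and $|T\setminus S|\le Lr$,

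$$\sum_{i\in T\setminus S}(\hat q_T(i))_+\le C\epsilon r/\gamma .$$

We choose $C_2$ to be four times this constant. Then at most $r/4$ of these nodes survive.

*Perturbed nodes that are pruned.* For $j\in S\cap T$ we have $u_T(j)\ge\delta^2$, so $\hat q_T(j)\ge c\delta^2-\epsilon-z_j-\eta_T(j)$. For small $c_1$, pruning $j$ requires $z_j+\eta_T(j)\ge c\delta^2/2$. There are at most $C\epsilon r/\delta^2$ such nodes.

The total number of errors is at most $r/4+C\epsilon r/\delta^2$, which is at most $r/2$ for small $c_1$. ∎

### C.4 Proof of Theorem 7(b)

Take $\epsilon=c_1\delta^2$ and split each sample into $\lfloor\log_2s\rfloor+2$ equal parts. Use a new part in each round, and omit pruning. In each round, apply Proposition 4 conditionally on the past, with $T_0$ equal to the starting set.

If $|S\setminus T|\le r$ at the start of a round, then Lemma 13 and the first part of (11) give $|S\setminus T|\le r/2$ at its end. The final set therefore contains $S$, and $F(T)=0$.

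Now use the last part to keep those $j\in T$ with $\hat q_T(j)>\epsilon$. By (3), $q_T(j)=0$ on $T\setminus S$ and $q_T(j)\ge c\delta^2$ on $S$. By (4) with $T_0=T$, exactly $S$ is kept. The total failure probability is at most $(\log_2s+2)p^{-2}\le1/p$. ∎

## Appendix D. Two Indistinguishable Mixtures

The following lemma is used in both lower bounds.

**Lemma 14.** *Let $\delta\le e^{-50}$ and let $D$ be sufficiently large. There are a diagonal $D\times D$ matrix $\Lambda$ with diagonal entries in $[1,2]$ and vectors $\beta_0,\beta_1,\beta'$ of norm $1/10$ such that*

$$\beta_0^T\Lambda^{-1}\beta_0=\beta_1^T\Lambda^{-1}\beta_1,\qquad\beta_0^T\Lambda^{-1}\beta'=0,\qquad\beta_1^T\Lambda^{-1}\beta'=\delta,$$

*with the following property. Let $N\le c\,\phi(D)$ and $y,y'\in\mathbb R^N$. Let $Z$ be a standard Gaussian $N\times D$ matrix and $O$ an independent Haar orthogonal matrix. Then the laws of*

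$$(y\beta_i^T+y'\beta'^T+Z\Lambda^{1/2})\,O^T,\qquad i=0,1,$$

*are within total variation distance $C\|y\|\|y'\|D^{-4}$.*

*Proof.* **Step 1: construction.** Let $\ell=\min\{\lceil\frac25\log(1/\delta)\rceil,\lceil\log D\rceil\}$. Then $\ell\ge20$ and $8^{-\ell}\ge100\delta$. For $g=0,\dots,\ell$, put $\lambda_g=1+g/\ell$ and $\omega_g=(-1)^g\binom\ell g2^{-\ell}$. Finite differences give

$$\sum_g|\omega_g|=1,\qquad\sum_g\omega_g\lambda_g^i=0\ \ (0\le i<\ell),\qquad\kappa:=\sum_g\frac{\omega_g}{\lambda_g}=2^{-\ell}\binom{2\ell}\ell^{-1}\ge8^{-\ell}.$$

Give $\Lambda$ three diagonal entries equal to $\lambda_g$ for each $g$, and $d=D-3(\ell+1)$ further entries equal to one. For $u\in[0,1]$, define on the $g$th triple

$$\beta(u)=\tfrac1{10}\sqrt{|\omega_g|}\,\big(u\operatorname{sgn}\omega_g,\ \sqrt{1-u^2},\ 0\big),\qquad\beta'=\tfrac1{10}\sqrt{|\omega_g|}\,(1,0,0),$$

and set the other coordinates to zero. Then $\beta(u)^T\Lambda^{-1}\beta(u)$ does not depend on $u$, and $\beta(u)^T\Lambda^{-1}\beta'=u\kappa/100$. We take $\beta_0=\beta(0)$ and $\beta_1=\beta(u_1)$, where $u_1=100\delta/\kappa\le1$.

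Let $Y=y\beta(u)^T+y'\beta'^T+Z\Lambda^{1/2}$. The law of $YO^T$ given $Y$ depends only on $YY^T$. It is therefore enough to compare the laws $P_u$ of $YY^T$.

**Step 2: the derivative of $P_u$.** For $A\succeq0$, let $\psi_u(A)=\mathbb E_u\,e^{-\operatorname{tr}(AYY^T)/2}$, $A_g=A(I+\lambda_gA)^{-1}$ and $B=A(I+A)^{-1}$. Gaussian integration, column by column, gives

$$\partial_u\psi_u(A)=-\tfrac1{100}\,\psi_u(A)\ y^T\Big(\sum_g\omega_gA_g\Big)y' .$$

Iterating $A_g=B+(1-\lambda_g)BA_g$ and using the vanishing moments, we find

$$\sum_g\omega_gA_g=B^\ell\sum_g\omega_g(1-\lambda_g)^\ell A_g .$$

Let $z_1,\dots,z_d$ be the last $d$ columns of $Y$, and put $H_a=I-z_az_a^T$. Let $U$ be the average of $H_{a_1}\cdots H_{a_\ell}$ over ordered tuples of distinct indices. Let $\zeta_g$ be the third column of the $g$th triple, and put

$$V=\sum_g\omega_g(1-\lambda_g)^\ell\,\frac{\lambda_gI-\zeta_g\zeta_g^T}{\lambda_g^2},\qquad\Xi=-\tfrac1{100}\,y^TUVy' .$$

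Under the law tilted by $e^{-\operatorname{tr}(AYY^T)/2}$, the columns of $Y$ remain independent. Moreover, $H_a$ has mean $B$, and $(\lambda_gI-\zeta_g\zeta_g^T)/\lambda_g^2$ has mean $A_g$. Hence

$$\partial_u\psi_u(A)=\mathbb E_u\big[\Xi\,e^{-\operatorname{tr}(AYY^T)/2}\big].$$

A finite signed measure on the positive semidefinite cone is determined by its Laplace transform. Therefore

$$P_{u_1}-P_0=\int_0^{u_1}\mathbb E_u\big[\Xi\,\mathbf 1\{YY^T\in\cdot\,\}\big]\,du .$$

The law of $\Xi$ does not depend on $u$, so the total variation distance is at most $\mathbb E|\Xi|$.

**Step 3: the size of $\Xi$.** Fix $v$ and expand $y^T(\sum_aH_a)^\ell v$. A term with $\ell$ distinct indices is orthogonal in $L^2$ to every term with a repeated index, because it contains a centered factor that the other term lacks. There are at least $(d/2)^\ell$ tuples of distinct indices. Integrating the tail bound (F3), and using $N+\ell\le d$, gives

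$$\mathbb E(y^TUv)^2\le(2/d)^{2\ell}\|y\|^2\|v\|^2\,\mathbb E\Big\|\sum_aH_a\Big\|^{2\ell}\le\|y\|^2\|v\|^2\Big(\frac{C(N+\ell)}D\Big)^\ell .$$

The choice of $\ell$ ensures $D^{1-10/\ell}\ge\max\{\sqrt D,\ e^{-10}\phi(D)\}$. So $C(N+\ell)/D\le D^{-10/\ell}$ when $c$ is small and $D$ is large. Finally, $V$ is independent of $U$, and $\mathbb E\|V\|\le N+1$. It follows that $\mathbb E|\Xi|\le\|y\|\|y'\|(N+1)D^{-5}$. ∎

## Appendix E. Proof of Theorem 5

It suffices to give two priors on $\mathcal G_{1/2}(s,\delta)$, with no value of $S$ in common, whose data distributions are within total variation distance $1/3$. Put $K_0=\lfloor K/2\rfloor$. At least half of all pairs $k<k'$ have $k\le K_0<k'$.

### E.1 The Case $n_0\ge\phi(s)$

Here $n\le2cn_0$. The first prior sets every $\Theta^k=I$, so that $S=\emptyset$.

For the second, let $\rho=2\delta$ and $d=\lceil p/2\rceil$. Draw $j$ uniformly from the first $p-d$ nodes. For $k\le K_0$, let $v^k$ have independent entries $\pm\rho/\sqrt d$ on the last $d$ nodes and zeros elsewhere, and set

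$$\Theta^k=(I-v^ke_j^T)^T(I-v^ke_j^T).$$

For $k>K_0$, set $\Theta^k=I$. All eigenvalues lie in $[1/4,4]$, and only row and column $j$ vary. We have $\sum_{i\ne j}w_{ij}\ge\rho^2/2$, and each term is at most $4\rho^2/d$. Deleting $Ls\le d/16$ terms removes at most $\rho^2/4$. Thus (1) holds with $\gamma=1/2$ and $S=\{j\}$.

Consider two independent draws $(j,v)$ and $(j',v')$ for one condition, and put $x=\langle v,v'\rangle\in[-\frac14,\frac14]$. Under the first prior, the product of their likelihood ratios has mean

$$(1-2x)^{-n/2}\le e^{nx+2nx^2}\quad\text{if } j=j',\qquad(1-x^2)^{-n/2}\le e^{nx^2}\quad\text{if } j\ne j'.$$

Let $\tau=\rho^4/d$. Then $\mathbb Ee^{ax}\le e^{a^2\tau/2}$ for all $a$, and $\mathbb Ee^{ax^2}\le e^{2a\tau}$ for $0\le a\tau\le1/4$. Our bound on $n$ gives $Kn^2\tau\le128c^2\log p$ and $Kn\tau\le C\sqrt{K\log p/p}\to0$. By the Cauchy–Schwarz inequality and independence over $k\le K_0$, the $\chi^2$ divergence between the two data distributions satisfies

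$$1+\chi^2\le e^{Kn\tau}+\frac{e^{3Kn^2\tau}}{p-d}.$$

For small $c$, the right side tends to one as $p\to\infty$.

### E.2 The Case $n_0<\phi(s)$

Here $n\le2c\,\phi(s)$. Since $\phi(s)>n_0\ge p^{1/4}$, we have $\delta\le e^{-50}$, $s\ge p^{1/4}$ and $K\le s^2$. Apply Lemma 14 with $D=s-1$.

Under prior $i\in\{0,1\}$, draw an independent Haar matrix $O^k$ for each $k\le K_0$. An observation in that condition has

$$X_1\sim N(0,1),\qquad(X_2,\dots,X_s)^T=O^k\big((\beta_i+\beta')X_1+\Lambda^{1/2}z\big),\qquad z\sim N(0,I),$$

and its other coordinates are independent standard normals. Then $\Theta^k_{11}=a+2i\delta$, where $a\in[1,2]$ depends on neither $i$ nor $k$. For $k>K_0$, let $\Theta^k$ be diagonal, with entry $a$ at node 1, entry $2$ at nodes $2,\dots,s$, and entry $1$ elsewhere. All eigenvalues lie in $[1/4,4]$.

For $2\le j\le s$ we have $w_{jj}\ge1/2$ and $w_{1j}\le4/25$. Entries with an index above $s$ do not vary. Under prior 0, $w_{11}=0$ and $S=\{2,\dots,s\}$. Under prior 1, $w_{11}\ge2\delta^2$ and $S=\{1,\dots,s\}$. Since trimming never removes a diagonal entry, (1) holds with $\gamma=1/2$ in both cases.

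In each condition $k\le K_0$, apply Lemma 14 conditionally on the observations of $X_1$, taking $y=y'$ to be their vector. The total variation distance is at most $CKnD^{-4}\le C/s$, which tends to zero. ∎

## Appendix F. Proof of Theorem 11

If $\delta>e^{-50}$, then $\phi(p)<1$ and there is nothing to prove. Otherwise apply Lemma 14 with $D=p-2$ and $N=2n$, and draw one Haar matrix $O$ for both conditions.

Under prior $i$, condition 1 has independent standard normal $X_1,X_2$ and

$$(X_3,\dots,X_p)^T=O\big(\beta_iX_1+\beta'X_2+\Lambda^{1/2}z\big).$$

Condition 2 is the same, except that the term $\beta_iX_1$ is absent and $X_1$ has variance 2. All eigenvalues lie in $[1/4,4]$, and the precision matrices differ only in row and column 1. We have $w_{11}\ge1/4$ and $\sum_{j\ne1}w_{1j}\le1/100+\delta^2$. So the model lies in $\mathcal G_{1/2}(1,\delta)$ with $S=\{1\}$. Moreover, $\Theta^2_{12}=0$ and $\Theta^1_{12}=\beta_i^T\Lambda^{-1}\beta'=i\delta$.

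Stack the two samples and condition on their first two columns, whose law does not depend on $i$. Let $y'$ be the second column. Let $y$ be the first column, with its entries from condition 2 replaced by zeros. Lemma 14 bounds the total variation distance by $C\,\mathbb E(\|y\|\|y'\|)D^{-4}\le CD^{-3}$, which is less than $1/3$. ∎
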